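\documentclass[journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{An Additive Approximation Scheme for Dynamic Mechanism Design with Stochastic Supply and Patient Flexible Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller receives durable goods of $k$ varieties at random over $T$ periods and sells them to unit-demand consumers, each of whom accepts any variety up to a private flexibility level. The known revenue-optimal mechanism requires impatient consumers and a hazard rate condition, and it rests on a dynamic program of size exponential in $k$. We give an approximation scheme that is polynomial in both $k$ and $T$ and needs neither assumption. Types are independent, with arbitrary finite distributions and valuations in $[0,1]$. Departure times are private, and under Poisson demand arrival times may be private too. Consumers can understate, but not overstate, their flexibility and their time in the market. The supply may be any exogenous process that the seller can simulate. For each fixed $\varepsilon>0$ we construct, with high probability and in time polynomial in the instance size and $1/\delta$, an exactly Bayesian incentive compatible and individually rational mechanism whose expected revenue is within $\varepsilon\bar\nu+\delta$ of the optimum. Here $\bar\nu$ is the expected number of consumers who could be served in hindsight. If valuations are bounded below by a positive constant and $\bar\nu\ge1$, we obtain a $1-\varepsilon$ fraction of the optimal revenue. The main step is an online decomposition of the market into blocks with a bounded number of goods, between which goods can be treated as divisible.
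\end{abstract}

\section{Introduction}

Suppose that a cloud provider sells machines of many sizes. Machines join its stock at random times, a job can run on any machine that is large enough, and some jobs can wait while others cannot. The provider does not know what a job is worth, how small a machine it can use, or how long it can wait. A spectrum owner with bands of different widths is in the same position. In both markets a better good can stand in for a worse one, so each sale affects what can later be offered to other classes of consumers.

Navabi and Nayyar \cite{NN} modeled such markets with $k$ ordered varieties and random replenishment, and they characterized the revenue-optimal mechanism by a dynamic program. Three obstacles remain. First, the state of that program includes the stock of every variety, so its size is exponential in $k$. Second, the solution needs a hazard rate condition, which removes the temptation to hide one's flexibility. Third, each consumer stays for a single period. Patient consumers, and private arrival and departure times, are posed as open problems in \cite{NN}.

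We show that all three obstacles can be removed at an arbitrarily small loss per feasible trade. Let types be independent and finitely supported, with valuations in $[0,1]$. Let $\OPT$ be the optimal revenue of a Bayesian incentive compatible (BIC) and individually rational (IR) mechanism, and let $\bar\nu$ be the expected maximum number of consumers who could be served in hindsight. For fixed $\varepsilon$, Theorem~\ref{thm:main} constructs with high probability an exactly BIC and IR mechanism with revenue at least
\[
\OPT-\varepsilon\bar\nu-\delta .
\]
The time needed is polynomial in $1/\delta$ and in the size of the instance, including $k$ and $T$. The supply may be correlated in any way across varieties and periods, provided that it is exogenous and can be simulated. Departure times are private, and arrival times may also be private when demand is Poisson. As in \cite{NN}, flexibility cannot be overstated, and we assume the same of a consumer's time in the market. Corollary~\ref{cor:mult} turns the bound into $(1-\varepsilon)\OPT$ when $\bar\nu\ge1$ and a constant price is accepted with constant probability by every class of consumers.

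The main difficulty is present even without incentives. A good can serve a consumer if it is both early enough and good enough, so compatibility is a dominance order in two dimensions. Treating the goods as divisible can overstate the optimum by a constant per trade, however large the market is (Section~\ref{sec:example}). We prove that indivisibility matters only locally. The market can be split, online, into blocks with a bounded number of goods. Almost every trade then either stays in a block or crosses one of a few cuts in the order of varieties. Indivisibility is respected within each block, while the trades across a cut are pooled so that rounding errors average out. This yields an approximation scheme for the underlying control problem (Theorem~\ref{thm:control}).

\subsection{Prior Work}

We group the related literature by the feature that it shares with our problem.

\subsubsection{Flexible Consumers and Upgrades}
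The static version of the model of \cite{NN} is solved in \cite{NN0}. Without private information, allocating ordered varieties over time is known as capacity management with upgrading. Structural results and heuristics for it appear in \cite{SZ,YCZ}. We know of no earlier polynomial-time scheme with arbitrarily small loss per feasible trade when $k$ is part of the input and the stock is replenished at random, even for impatient consumers without private information.

\subsubsection{Private Arrival and Departure Times}
Pai and Vohra \cite{PV}, Mierendorff \cite{Mi}, and Gershkov et al.\ \cite{GMS} study private timing with a fixed stock of identical goods. Che and Choi \cite{CC} let identical goods arrive at random and optimize the steady state. The FedEx problem \cite{FGKK} treats a valuation and a deadline without regularity assumptions, for one buyer. These papers describe exact optima. We instead compute a near-optimal mechanism, with many competing consumers and many varieties.

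\subsubsection{Approximating the Optimal Online Policy}
For arbitrary sets of acceptable goods, Papadimitriou et al.\ \cite{PPSW} show that the optimal online policy is PSPACE-hard to approximate within some constant. Braverman et al.\ \cite{BDPSW} prove this even for equal weights, so bounded valuations alone do not make the problem tractable. They also give a $0.678$-approximation for known supply and independent arrivals. Approximation schemes are known for laminar constraints of constant depth and for production constraints \cite{ANSS}, and for laminar constraints with left-to-right arrivals \cite{DP}. These allow unbounded valuations, and we share their idea of treating small parts exactly and large parts on average. In our problem, however, the constraints on time and variety cross each other, and the goods that define them are revealed online.

\subsubsection{Control from a Simulator}
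Chen and Goldberg \cite{CG} approximate optimal stopping of a general process by nested simulation of bounded depth, and Chen \cite{Ch} treats a bounded number of stops. Lemma~\ref{lem:few} is a version of these results, which we prove for completeness. Cetin et al.\ \cite{CCG} run gradient methods by nested simulation and solve fractional online packing to within $\varepsilon$ per time step. We use the same principle. We need integral allocations, however, and an error that scales with the number of feasible trades.

\subsubsection{Reductions in Mechanism Design}
Sections~\ref{sec:bic} and~\ref{sec:rev} adapt known static tools to our dynamic setting. These are the reduction from revenue to weighted welfare \cite{CDW}, the matching of types to surrogates \cite{HKM,BH}, discounted payments \cite{DW}, and Bernoulli factories for exact incentives \cite{DHKN}.

\subsection{Notations}
We write $x^+=\max(x,0)$ and $[x]_0^1=\min(x^+,1)$. A \emph{matching} is a set of pairs in which no element occurs twice. If each pair $e$ carries a number $a_e$, then $a(F)=\sum_{e\in F}a_e$.

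\section{Problem Formulation}

\subsection{Supply}
In each period $t=1,\dots,T$ the seller observes a discrete random variable $Z_t$. It specifies the number $X_t^j$ of new goods of each variety $j=1,\dots,k$, where $\sum_jX_t^j\le\bar x$, and it may carry other information. Goods do not perish. The process $Z_{1:T}$ is not affected by the seller's decisions, and it need not be Markov.

\subsection{Consumer Types and Arrivals}
A consumer of type $\tau$ has a valuation $\theta_\tau\in[0,1]$, a flexibility level $b_\tau\in\{1,\dots,k\}$, and arrival and departure times $t^A_\tau\le t^D_\tau$. It gains $\theta_\tau$ if it receives a good of variety at most $b_\tau$ during $[t^A_\tau,t^D_\tau]$. Its utility is this gain minus its payment. The set $\cT$ of types is finite, and $\mu(\tau)>0$ is the expected number of consumers of type $\tau$. Let $\bar\mu=\sum_\tau\mu(\tau)$. We treat two arrival models.

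\emph{Observed arrivals.} The number $N_t\le\bar n$ of arrivals in period $t$ is part of $Z_t$. If $N_t=n$, these consumers receive the public labels $(t,n,1),\dots,(t,n,n)$. Each draws $(\theta,b,t^D)$ from a distribution $f_t$, independently of $Z_{1:T}$ and of the others. We count the label as part of the type, so that $\mu(\tau)=\Pr(N_t=n)f_t(\theta_\tau,b_\tau,t^D_\tau)$. The model of \cite{NN}, with finitely many valuations, is the case where $t^D=t^A$ and all $N_t$ and $X_t^j$ are independent.

\emph{Private arrivals.} The numbers of consumers of the various types are Poisson with means $\mu(\tau)$, independent of each other and of $Z_{1:T}$. The seller learns of a consumer only when it reports. Consumers who report in the same period are numbered uniformly at random.

In both models a consumer knows only its own type when it reports.

\subsection{Direct Mechanisms}
A consumer who reports $\sigma\in\cT$ does so in period $t^A_\sigma$. We write $\tau\to\sigma$ if type $\tau$ is able to report $\sigma$.

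\begin{assum}\label{as:reports}
We have $\tau\to\sigma$ if and only if $b_\sigma\le b_\tau$, $[t^A_\sigma,t^D_\sigma]\subseteq[t^A_\tau,t^D_\tau]$ and, under observed arrivals, the two labels agree.
\end{assum}

This relation is reflexive and transitive, and it leaves the reported valuation unrestricted. A mechanism allocates goods and charges payments using the information revealed so far and its own random bits. It gives each consumer at most one good, which must be acceptable according to the report. Payments may have either sign.

\subsection{Incentive Compatibility and Individual Rationality}
Let $Q(\sigma)$ and $P(\sigma)$ be the probability of service and the expected payment of a consumer who reports $\sigma$ while all others are truthful. Under observed arrivals we condition on the existence of its label. Under private arrivals the other consumers form the Poisson population described above. A mechanism is BIC and IR if
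\begin{align}
\theta_\tau Q(\tau)-P(\tau)&\ge\theta_\tau Q(\sigma)-P(\sigma)&&\text{if }\tau\to\sigma,\label{eq:bic}\\
\theta_\tau Q(\tau)-P(\tau)&\ge0&&\text{for all }\tau.\label{eq:ir}
\end{align}
The expected number of served consumers of type $\tau$ is $\mu(\tau)Q(\tau)$, and the expected revenue is $\sum_\tau\mu(\tau)P(\tau)$. For private arrivals these identities are the Mecke equation \cite{LP}.

\subsection{Revenue and Computation}
Let $\OPT$ be the supremum of the expected revenue over all BIC and IR mechanisms, with no limit on computation. Let $\nu$ be the largest number of consumers who could be served if the whole realization were known in advance, and let $\bar\nu=\E\nu$. By \eqref{eq:ir},
\begin{equation}\label{eq:optnu}
0\le\OPT\le\bar\nu .
\end{equation}

The \emph{size} of an instance is the sum of $k$, $T$, $\bar x$, $\bar n$ (or $\lceil\bar\mu\rceil$ under private arrivals), and the bit length of the list of types and their masses. Arithmetic operations and draws from explicitly given distributions have unit cost.

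\begin{assum}\label{as:sim}
In polynomial time, the seller can sample $Z_{t+1}$ conditionally on any possible history $Z_{1:t}$, $t\ge0$. Under observed arrivals it can also sample $Z_{1:T}$ conditionally on $N_t=n$.
\end{assum}

This assumption holds for the independent model of \cite{NN}. It also holds when the distributions in that model depend on the state of an explicitly given, observed Markov chain.

\section{Construction of BIC and IR Mechanisms}\label{sec:bic}

A \emph{policy} $\pi$ is an online allocation rule for truthful reports, without payments or incentive constraints. Let $Q^\pi$ denote its service probabilities. In this section we turn a policy into a mechanism. Besides $\pi$, the construction takes numbers $\eta,\beta\in(0,1)$, a \emph{target} $(Q',P')$ that satisfies \eqref{eq:bic}--\eqref{eq:ir}, and a vector $q$ such that
\begin{equation}\label{eq:q}
0\le q\le Q'\le1,\qquad q(\sigma)\le\big(Q^\pi(\sigma)-\beta\big)^+\ \ \forall\sigma .
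\end{equation}
The target need not be feasible.

For $\tau\to\sigma$ let $W(\tau,\sigma)=\theta_\tau q(\sigma)-(1-\eta)P'(\sigma)$. Solve the linear program
\begin{equation}\label{eq:transport}
\begin{gathered}
\max_{y\ge0}\ \sum_{\tau\to\sigma}W(\tau,\sigma)\,y(\tau,\sigma)\quad\text{subject to}\\
\sum_\sigma y(\tau,\sigma)\le\mu(\tau),\qquad\sum_\tau y(\tau,\sigma)\le\mu(\sigma).
\end{gathered}
\end{equation}
Let $u(\tau)\ge0$ and $d(\sigma)\ge0$ be optimal dual variables for the two families of constraints, and put $\mu^\circ(\sigma)=\mu(\sigma)-\sum_\tau y(\tau,\sigma)$. The mechanism is as follows.

\begin{enumerate}[(i)]
\item A consumer who reports $\tau$ is given the \emph{surrogate} type $\sigma$ with probability $y(\tau,\sigma)/\mu(\tau)$, and then pays $(1-\eta)P'(\sigma)+d(\sigma)$. With the remaining probability it has no surrogate, pays nothing and receives nothing.
\item The seller runs $\pi$ on a virtual market with the true process $Z_{1:T}$. A consumer with surrogate $\sigma$ enters this market in period $t^A_\sigma$ with type $\sigma$.
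\item Dummy consumers complete the virtual market. Under observed arrivals, each consumer without a surrogate is replaced by a dummy with the same label, whose type is drawn with probabilities proportional to $\mu^\circ$. Under private arrivals, an independent Poisson number of dummies of type $\sigma$, with mean $\mu^\circ(\sigma)$, is added for each $\sigma$, and each period's virtual arrivals are numbered at random.
\item If $\pi$ assigns a good to a real consumer with surrogate $\sigma$, the good is delivered with probability $q(\sigma)/Q^\pi(\sigma)$, read as zero when $q(\sigma)=0$. All other goods assigned by $\pi$ are discarded.
\end{enumerate}

\begin{lemma}\label{lem:bic}
This mechanism is BIC and IR, and its expected revenue is at least $(1-\eta)\Psi$, where
\begin{equation}\label{eq:Psi}
\Psi=\sum_\tau\mu(\tau)\Big(P'(\tau)-\frac{Q'(\tau)-q(\tau)}{\eta}\Big).
\end{equation}
If $\pi$ runs in polynomial time, then the mechanism can be run exactly, without knowing $Q^\pi$, in expected time polynomial in the instance size and $1/\beta$.
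\end{lemma}
\begin{proof}
See Appendix~\ref{app:bic}.
\end{proof}

\section{Reduction of Revenue Maximization to Control}\label{sec:rev}

We now choose the inputs of Lemma~\ref{lem:bic}. The following bound for online gradient ascent \cite{Zi} is used here and again in Section~\ref{sec:control}.

\begin{lemma}\label{lem:regret}
Let $|x^r|\le D$ for $r=1,\dots,R$. Put $p^1=0$ and $p^{r+1}=[p^r+x^r/(D\sqrt R)]_0^1$. Then
\[
\Big(\frac1R\sum_rx^r\Big)^+\le\frac1R\sum_rp^rx^r+\frac{D}{\sqrt R}.
\]
\end{lemma}
\begin{proof}
Let $\alpha=1/(D\sqrt R)$ and $p\in\{0,1\}$. Then
\[
(p^{r+1}-p)^2\le(p^r-p)^2+2\alpha x^r(p^r-p)+\alpha^2D^2 .
\]
Summing over $r$ gives $\sum_rx^r(p-p^r)\le D\sqrt R$. Take the better value of $p$.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $1/\beta$ be an integer. Suppose that for every $w\in[0,1]^{\cT}$ we can run, in polynomial time, a policy $\pi_w$ such that for all policies $\pi$,
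\begin{equation}\label{eq:oracle}
\sum_\tau\mu(\tau)w(\tau)\big(Q^{\pi}(\tau)-Q^{\pi_w}(\tau)\big)\le\eta^2\bar\nu+\beta .
\end{equation}
Then, in time polynomial in the instance size, $1/\beta$ and $\log(1/\zeta)$, we can compute a polynomial-time policy, a target $(Q',P')$ and a vector $q$ that, with probability at least $1-\zeta$, satisfy \eqref{eq:q} and
\[
\Psi\ge\OPT-\eta\bar\nu-\beta(1+4\bar\mu)/\eta .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reduce}.
\end{proof}

It remains to find the policies $\pi_w$. This is a stochastic control problem with no incentive constraints.

\section{Approximate Solution to the Control Problem}\label{sec:control}

\subsection{The Admission Problem}
Because goods are durable, the decision about a consumer can be postponed to its departure. This leads to the following problem.

A discrete random record is revealed at each of $H$ steps. It announces at most one new good, then at most one \emph{request}, and it may contain any other information. A request $c$ has a level $b_c\in\{1,\dots,k\}$ and a weight $w_c\in[0,1]$. A pair $(c,g)$ is \emph{compatible} if the good $g$ has arrived by the step of $c$ and its variety is at most $b_c$. The weight of this pair is $w_c$. Each request must at once be rejected or be given an unused compatible good, and the aim is to maximize the expected weight served. In this section $\nu$ is the size of a maximum matching of compatible pairs.

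We assume that the process is \emph{simulable}: given any possible history, the next record can be sampled in polynomial time.

Give a good $g$ of variety $j$ that arrives at step $s$ the \emph{position} $x_g=j-1+s/(H+1)$. Positions are distinct, and a good that has arrived is compatible with $c$ exactly when $x_g<b_c$. The \emph{best-fit} rule gives a request the unused compatible good of largest position, if there is one. Part (i) of the next lemma is a standard fact about matching under dominance in the plane; see \cite{KLM}.

\begin{lemma}\label{lem:fit}
\begin{enumerate}[(i)]
\item Applied to any set $A$ of requests, best fit finds a maximum matching between $A$ and the goods.
\item If $A\subseteq A'$, then every good that best fit has used on $A$ by some step has also been used on $A'$ by that step.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:fit}.
\end{proof}

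Run best fit on all requests, as a computation only. Treat each good as arriving at the step at which this run uses it, and ignore the goods that it never uses. By Lemma~\ref{lem:fit}, the requests served by any policy can still be served, by best fit. The optimal value is therefore unchanged, and the process remains simulable. From now on we work with this reduced instance, with positions recomputed. \emph{It has exactly $\nu$ goods on every path.}

\subsection{Decomposition into Blocks}
Fix an integer $m\ge2$ and define the scales
\[
K_1=1,\qquad K_{i+1}=m^3\,2^{m+1}K_i\quad(1\le i\le m).
\]
For each $i\le m+1$ we maintain a partition $\mathcal P_i$ of $(0,k]$ into intervals, starting from a single interval. Suppose that a new good brings the number of goods in an interval $(z',z'']$ of $\mathcal P_i$ to $2K_i$, where used and unused goods both count. We then cut the interval into $(z',z]$ and $(z,z'']$, where $z$ is the $K_i$th smallest of their positions. The cuts of a step are made after its good arrives and before its request is considered.

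An \emph{$i$-cut} is a point at which one of $\mathcal P_i,\dots,\mathcal P_{m+1}$ has been cut. At the start, choose $i\in\{1,\dots,m\}$ and $h\in\{0,\dots,m-1\}$ independently and uniformly. The $i$-cuts divide $(0,k]$ into \emph{cells}. Each new $i$-cut replaces one cell by two children; cuts made in the same step are inserted from left to right. The cells that ever exist thus form a binary tree with root $(0,k]$.

We divide this tree by the shifting technique of Baker \cite{Ba}. A cell is a \emph{head} if it is the root or its depth is congruent to $h$ modulo $m$. A \emph{block} consists of a head and all cells that can be reached from it by descending without meeting another head. A good belongs permanently to the block of the cell in which it arrives. A request $c$ belongs to the block of the cell that contains $b_c$ at its step. All of this can be computed online.

\begin{defn}
The $(i+1)$-cuts are called \emph{major}. A compatible pair $(c,g)$ is \emph{local} if $c$ and $g$ belong to the same block. It is \emph{remote} if $x_g\le z<b_c$ for some major cut $z$ that exists at the step of $c$.
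\end{defn}

\begin{lemma}\label{lem:blocks}
Let $S=2^{m+1}K_i$, and fix a path of the process.
\begin{enumerate}[(i)]
\item Each block has at most $S$ goods.
\item There are at most $2\nu/(m^3S)$ major cuts.
\item In any fixed matching of compatible pairs, the expected number of pairs that are neither local nor remote is at most $9\nu/m$. The expectation is over $i$ and $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:blocks}.
\end{proof}

\subsection{Plans and Their Rounding}
Fix $i$ and $h$. A \emph{plan} $F$ is a set of compatible pairs in which each request occurs at most once, with its pair chosen at its own step. A good $g$ may occur several times, and $\ell_g(F)$ denotes this \emph{load}. A plan is \emph{proper} if it is divided online into a matching $L$ of local pairs and a set $I$ of remote pairs. The \emph{score} of plans $F^1,\dots,F^R$ is
\[
\Phi=\frac1R\sum_rw(F^r)-\Gamma,\quad
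\Gamma=\sum_g\Big(\frac1R\sum_r\ell_g(F^r)-1\Big)^+ .
\]

Suppose that the plans $F^r=L^r\cup I^r$ are proper. Let $z_c$ be the fraction of indices $r$ for which $c$ occurs in $L^r$, and let $y_c$ be the fraction for which it occurs in $I^r$. Both are known at the step of $c$, and $z_c+y_c\le1$. We round the plans as follows, using independent random choices that have no effect on the plans.
\begin{enumerate}[(i)]
\item Each block $B$ draws a uniform index $r(B)\in\{1,\dots,R\}$.
\item A request $c$ of block $B$ is accepted if it occurs in $L^{r(B)}$. Otherwise it is accepted with probability $y_c/(1-z_c)$.
\item Accepted requests are served by best fit whenever possible.
\end{enumerate}

\begin{lemma}\label{lem:round}
Given the path and the proper plans, the expected weight served is at least $\Phi-9\nu/m$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:round}.
\end{proof}

\subsection{Computing the Plans}
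An \emph{online procedure} reads the records in order and produces an output after each one. It runs in polynomial time and may use fresh random bits and calls to the simulator. Appending its outputs and its memory to the records gives an \emph{extension} of the process. We use two properties of extensions.
\begin{enumerate}[(E1)]
\item An extension is simulable: sample the next original record and run the procedure for one step.
\item Given the original history up to a step, the appended data up to that step are independent of the later original records.
\end{enumerate}
Both properties persist through any fixed number of successive extensions. Below, that number depends only on the accuracy.

Let $M^*$ be the matching produced by some deterministic policy. It is used only in the analysis. Consider extensions that announce a \emph{profit} $a_{cg}\in[-1,1]$ for each compatible pair at the step of $c$. A \emph{$\kappa$-responder} is an online procedure that, on every such extension, outputs a plan $F$ with loads at most $m+1$ and
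\begin{equation}\label{eq:resp}
\E\,a(F)\ge\E\,a(M^*)-\kappa\,\E\nu/m .
\end{equation}

\begin{lemma}\label{lem:prices}
Given a $\kappa$-responder, there is an online procedure that outputs $R=m^4$ plans, each produced by the responder, with
\[
\E\Phi\ge\E\,w(M^*)-(\kappa+3)\,\E\nu/m .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:prices}.
\end{proof}

The bound on the loads is what makes $R$ independent of the size of the market. To enforce it we use a \emph{pass}, modeled on ascending auctions \cite{DGS}. Some compatible pairs are declared eligible, and each good has a surcharge $\phi_g$, initially zero. A request $c$ finds the eligible good $g$ that maximizes $a_{cg}-\phi_g$. If this maximum is positive, then $c$ \emph{picks} $g$, we set $v_c=a_{cg}$, and $\phi_g$ rises by $1/m$. Otherwise $v_c=0$.

\begin{lemma}\label{lem:pass}
Each good is picked at most $m$ times. If $M$ is a matching of eligible pairs and $C$ is a set of requests not matched in $M$, then
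\[
\sum_{c\notin C}v_c\ge a(M)-\frac{\nu+|C|}{m}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pass}.
\end{proof}

Within a block we use the fact that only a bounded number of goods can be allocated.

\begin{lemma}\label{lem:few}
Fix an integer $S$ and a number $\alpha>0$. A controller observes a simulable process that it does not affect. It may take at most one action per step and at most $S$ actions in all. The available actions and their rewards, which lie in $[0,1]$, can be listed in polynomial time from the history and the earlier actions. There is an online procedure that, started from any history, has conditional expected reward within $\alpha$ of the optimum.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:few}.
\end{proof}

\begin{lemma}\label{lem:resp}
There is an online procedure that outputs proper plans and is a $3$-responder for every $M^*$ whose pairs are all local or remote.
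\end{lemma}
\begin{proof}
See Appendix~\ref{app:resp}.
\end{proof}

\begin{theorem}\label{thm:control}
Fix $\varepsilon>0$. For every simulable admission problem with weights in $[0,1]$, there is a polynomial-time randomized policy whose expected weight is within $\varepsilon\,\E\nu$ of that of the best online policy. It uses only the observed history and the simulator.
\end{theorem}
\begin{proof}
Take $m\ge\max(2,24/\varepsilon)$. Draw $i$ and $h$, compute proper plans by Lemmas~\ref{lem:prices} and~\ref{lem:resp}, and round them. Since $S\le K_{m+1}$ is bounded in terms of $m$, this takes polynomial time.

A randomized policy is a mixture of deterministic ones, so it suffices to compare with a deterministic policy. Let $M^*$ consist of its local and remote pairs. Dropping the other pairs costs at most $9\E\nu/m$ by Lemma~\ref{lem:blocks}. Computing the plans costs at most $6\E\nu/m$, and rounding them costs at most $9\E\nu/m$. The total is $24\E\nu/m$.
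\end{proof}

\section{The Near-Optimal Mechanism}

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1)$. Consider either arrival model, with finitely many types and valuations in $[0,1]$, under Assumptions~\ref{as:reports} and~\ref{as:sim}. Given $\delta,\zeta\in(0,1)$, a randomized algorithm runs in time polynomial in the instance size, $1/\delta$ and $\log(1/\zeta)$, and with probability at least $1-\zeta$ outputs a mechanism that
\begin{enumerate}[(i)]
\item is exactly BIC and IR,
\item has expected revenue at least $\OPT-\varepsilon\bar\nu-\delta$, and
\item runs in expected time polynomial in the instance size and $1/\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}\label{cor:mult}
In the setting of Theorem~\ref{thm:main}, fix $\rho\in(0,1]$ and suppose that $\bar\nu\ge1$. Suppose also that, conditionally on the other components of its type, a consumer's valuation is at least $\rho$ with probability at least $\rho$. Then (ii) can be replaced by the bound $(1-\varepsilon)\OPT$, with no dependence on $\delta$ in the running times. In particular, this applies when all valuations lie in $[\rho,1]$.
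\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

The degree of the polynomial that our proof gives grows at least exponentially with $1/\varepsilon$. The theorem shows that the exponential dependence on $k$ can be avoided, but it does not supply a practical algorithm.

\subsection{Example}\label{sec:example}
The following admission problem shows that a solution with divisible goods cannot replace the blocks. There are four rounds. In each, a good arrives and is followed by a \emph{small} request whose level equals the variety of that good.
\[
\begin{array}{c|cccc}
\text{round}&1&2&3&4\\\hline
\text{variety}&1&4&3&2\\
\text{weight}&1/6&1/12&1/9&1/6
\end{array}
\]
The process ends in one of four equally likely ways, with no advance warning. In three of them it ends after round $2$, $3$ or $4$, with one request of weight $1$ whose level is the variety of that round. In the fourth it ends after round $4$, with two requests of weight $1$ and level $4$. These final requests have expected total weight $5/4$. Allowing for the probability that they occur, the four small requests are worth $2/12$, $1/12$, $1/12$ and $1/12$.

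Consider a deterministic policy that always serves the final requests. If it serves the first small request, the first three endings prevent it from serving any other. Otherwise, the fourth ending limits it to two small requests. It therefore earns at most $5/4+2/12=17/12$. A deterministic policy that misses a final request in some ending earns at most $1+5/12=17/12$ as well.

With divisible goods, the seller can give each small request half of the good of its round. The remaining halves cover the final requests in every ending, and the value is $5/4+5/24=17/12+1/24$.

Now run $n$ independent copies in sequence, with each copy using lower-numbered varieties than all earlier ones. No request is compatible with a good of another copy. The gap is then at least $n/24$, while $\nu\le4n$.

\section{Conclusion}
We gave a polynomial-time additive approximation scheme for selling a random supply of ordered varieties to patient flexible consumers with finite types and bounded valuations. It needs no hazard rate condition. It allows private departure times and, under Poisson demand, private arrival times, provided that consumers cannot overstate their flexibility or their time in the market.

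Our multiplicative guarantee depends on the range of valuations, and we have not determined whether this dependence can be removed when arrivals are independent. Private arrival times beyond the Poisson model also remain open, as do consumers who need several goods or who can overstate their flexibility.

\appendices

\section{Proof of Lemma~\ref{lem:bic}}\label{app:bic}

\textbf{Step 1: The virtual market.} A surrogate never arrives before the report that generates it, so the virtual market can be run online. A good that is acceptable to the surrogate is also acceptable to the reported type.

Under observed arrivals, $y$ links only types with the same label. Within each label, the mass left without a surrogate therefore equals the total of $\mu^\circ$. Hence the virtual type generated by a truthful consumer has law $f_t$, independently of the others and of $Z_{1:T}$. Under private arrivals, the marking and superposition theorems \cite{LP} show that a truthful population and the dummies together generate independent Poisson counts with means $\mu$.

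In both cases, a consumer with surrogate $\sigma$ is assigned a good by $\pi$ with probability $Q^\pi(\sigma)$, whatever it reported. It receives a good with probability $q(\sigma)$.

\textbf{Step 2: Incentives.} If type $\tau$ reports $\tau'$, its expected utility is
\[
\sum_\sigma\frac{y(\tau',\sigma)}{\mu(\tau')}\big(W(\tau,\sigma)-d(\sigma)\big).
\]
Every $\sigma$ that contributes satisfies $\tau\to\sigma$ by transitivity. Dual feasibility gives $W(\tau,\sigma)-d(\sigma)\le u(\tau)$ and $u(\tau)\ge0$, so the utility is at most $u(\tau)$. For $\tau'=\tau$ it equals $u(\tau)$ by complementary slackness. This proves \eqref{eq:bic} and \eqref{eq:ir}.

\textbf{Step 3: Revenue.} Let $U'(\tau)=\theta_\tau Q'(\tau)-P'(\tau)\ge0$. Since $q\le Q'$ and the target satisfies \eqref{eq:bic}, we have $W(\tau,\sigma)\le U'(\tau)+\eta P'(\sigma)$. The value of \eqref{eq:transport} is thus at most
\[
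\sum_\tau\mu(\tau)U'(\tau)+\eta\sum_{\tau\to\sigma}y(\tau,\sigma)P'(\sigma).
\]
The diagonal solution, which sends the mass $\mu(\tau)$ from $\tau$ to itself, is feasible. Since $\theta_\tau\le1$, its value is at least $\sum_\tau\mu(\tau)U'(\tau)+\eta\Psi$. It follows that $\sum y(\tau,\sigma)P'(\sigma)\ge\Psi$. As $d\ge0$, the revenue is at least $(1-\eta)\Psi$.

\textbf{Step 4: The delivery coin.} We use Huber's theorem \cite[Theorem 1]{Hu}. Given $C>1$, $\beta>0$ and independent flips of a coin whose unknown bias $p$ satisfies $Cp\le1-\beta$, one can flip a coin of bias exactly $Cp$ using at most $9.5C/\beta$ flips in expectation.

Write $q=q(\sigma)>0$ and $Q=Q^\pi(\sigma)$. By Assumption~\ref{as:sim} we can simulate a market that contains a marked consumer of type $\sigma$. Running $\pi$ on it gives a coin of bias $p=1-Q$. Take $C=1/(1-q)$. By \eqref{eq:q}, $C\le1/\beta$ and $Cp\le1-\beta$.

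Repeat the following round. With probability $q$, deliver the good and stop. Otherwise flip a $Cp$-coin, and on tails discard the good and stop. A round fails to stop with probability $(1-q)Cp=1-Q$. The good is therefore delivered with probability $q/Q$, after $1/Q\le1/\beta$ rounds in expectation. \qed

\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

Write $\langle f\rangle=\sum_\tau\mu(\tau)f(\tau)$, and take products of vectors coordinatewise. Set $J=\beta^{-2}$ and $w^1=0$. For $j=1,\dots,J$ do the following.
\begin{enumerate}
\item By linear programming, find $(Q^j,P^j)$ that maximizes $\langle P-w^jQ/\eta\rangle$ subject to \eqref{eq:bic}, \eqref{eq:ir} and $0\le Q\le1$.
\item By simulation, compute an estimate $\hat Q^j\in[0,1]^{\cT}$ of the service probabilities of $\pi_{w^j}$.
\item Set $w^{j+1}=[w^j+\beta(Q^j-\hat Q^j)]_0^1$.
\end{enumerate}
By Hoeffding's inequality, polynomially many samples make all estimates accurate to within $\beta$ with probability at least $1-\zeta$. Assume that this happens.

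Let $(Q^*,P^*)$ come from any BIC and IR mechanism. The first step and \eqref{eq:oracle} give
\begin{align*}
\langle P^j-w^jQ^j/\eta\rangle&\ge\langle P^*\rangle-\langle w^jQ^*\rangle/\eta,\\
\langle w^j\hat Q^j\rangle&\ge\langle w^jQ^*\rangle-\eta^2\bar\nu-\beta(1+\bar\mu).
\end{align*}
Combining these and taking the supremum over mechanisms,
\[
\Big\langle P^j-\frac{w^j(Q^j-\hat Q^j)}{\eta}\Big\rangle\ge\OPT-\eta\bar\nu-\frac{\beta(1+\bar\mu)}{\eta}.
\]
Let $Q'$, $P'$ and $\hat Q$ be the averages of $Q^j$, $P^j$ and $\hat Q^j$. Applying Lemma~\ref{lem:regret} to each type, with $D=1$, yields
\[
\Big\langle P'-\frac{(Q'-\hat Q)^+}{\eta}\Big\rangle\ge\OPT-\eta\bar\nu-\frac{\beta(1+2\bar\mu)}{\eta}.
\]
The pair $(Q',P')$ satisfies \eqref{eq:bic}--\eqref{eq:ir} by linearity. Let $\pi$ run $\pi_{w^j}$ for a uniformly random $j$, so that $|Q^\pi-\hat Q|\le\beta$. Put $q=\min\{Q',(\hat Q-2\beta)^+\}$. Then \eqref{eq:q} holds, and $Q'-q\le(Q'-\hat Q)^++2\beta$ gives the bound on $\Psi$. \qed

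\section{Proof of Lemma~\ref{lem:fit}}\label{app:fit}

(i) Choose a maximum matching $M$ that agrees with best fit on as long an initial segment of $A$ as possible. Suppose that they first differ at $c$. Both have the same goods available at $c$, so best fit gives $c$ some good $g$.

If $M$ does not match $c$, give $g$ to $c$ and remove it from any later request. If $M$ gives $c$ a good $g'\ne g$, then $x_{g'}<x_g$. Give $g$ to $c$, and give $g'$ to the later request that held $g$, if there is one. This is allowed because $g'$ has already arrived and has the smaller position. In both cases we obtain a maximum matching that agrees with best fit for longer, a contradiction.

(ii) Let $U$ and $U'$ be the sets of goods used so far in the two runs, and assume inductively that $U\subseteq U'$. Suppose that a request of $A$ takes $g\notin U'$ in the first run. All compatible goods of larger position lie in $U\subseteq U'$, so the request also takes $g$ in the second run. \qed

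\section{Proof of Lemma~\ref{lem:blocks}}\label{app:blocks}

Once $\mathcal P_j$ has been cut, each of its intervals contains at least $K_j$ goods. It therefore has at most $\nu/K_j$ cuts. Summing over the scales from $j$ upward shows that there are at most $2\nu/K_j$ $j$-cuts. Since $K_{i+1}=m^3S$, this proves (ii).

Between steps, each cell lies within an interval of $\mathcal P_i$ and so contains fewer than $2K_i$ goods. A step adds at most one good. Hence a cell contains at most $2K_i$ goods throughout its life. A block spans at most $m$ consecutive depths and so has fewer than $2^m$ cells. This proves (i).

For (iii), say that a cut $z$ separates $(c,g)$ if it exists at the step of $c$ and $x_g\le z<b_c$. A pair that is neither local nor remote falls into one of two cases.

\emph{Case 1: An $i$-cut separates the pair, but no $(i+1)$-cut does.} The sets of $j$-cuts decrease with $j$ and do not depend on our random choices. For a given pair, this case therefore occurs for at most one value of $i$. The expected number of such pairs is at most $\nu/m$.

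\emph{Case 2: No $i$-cut separates the pair.} Then $x_g$ and $b_c$ lie in the same cell $C$ at the step of $c$. The cell $C_0$ in which $g$ arrived is $C$ or an ancestor of $C$. As the pair is not local, the path from $C_0$ to $C$ contains a head other than $C_0$. That head is not the root, and it contained $g$ when it was created.

There are at most $4\nu/K_i$ cells other than the root. Each is a head with probability $1/m$ and contains at most $2K_i$ goods. Since the pairs of a matching have distinct goods, the expected number of pairs in this case is at most $8\nu/m$. \qed

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

Fix the path and the plans. A request $c$ is accepted with probability $z_c+y_c$, so the expected accepted weight is $R^{-1}\sum_rw(F^r)$. Weights are at most $1$. By Lemma~\ref{lem:fit}(i), it suffices to exhibit a matching that misses at most $\Gamma+9\nu/m$ accepted requests in expectation. This matching may be built with knowledge of the whole path.

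\textbf{Step 1: Local pairs.} In each block $B$, take the pairs of $L^{r(B)}$ that lie in $B$. Their union $L$ is a matching, because the blocks partition the goods and the requests. Call a good \emph{free} if it is not matched in $L$. Call a request \emph{waiting} if it is accepted but not matched in $L$. Then $c$ is waiting with probability $y_c$. A good $g$ is free with probability $1-z_g$, where $z_g$ is the fraction of indices $r$ for which $g$ occurs in $L^r$.

\textbf{Step 2: Marks.} For a remote pair $e$, let $y_e$ be the fraction of indices $r$ with $e\in I^r$. The average load of $g$ is $z_g+\sum_{e\ni g}y_e$. By removing total mass $\Gamma$ we obtain numbers $0\le y'_e\le y_e$ with $\sum_{e\ni g}y'_e\le1-z_g$ for all $g$. In particular $\sum_ey'_e\le\nu$.

Independently, each waiting request $c$ \emph{marks} at most one pair, choosing $e\ni c$ with probability $y'_e/y_c$. Each free good $g$ likewise marks at most one pair, choosing $e\ni g$ with probability $y'_e/(1-z_g)$. Thus $e$ is marked by its request with probability $y'_e$, and by its good with the same probability. The expected number of waiting requests that mark nothing is $\Gamma$.

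\textbf{Step 3: Pooling at a cut.} Assign each remote pair to one major cut that witnesses its remoteness. For each major cut $z$, list its pairs in the order of their requests. Put $G=m^2S$, and split the list into consecutive groups, closing a group as soon as its $y'$-mass reaches $G$. Every group has mass less than $G+1$, and every group but the last has mass at least $G$.

Let $D_j$ be the number of requests, and $U_j$ the number of goods, that mark a pair in group $j$. Both have expectation equal to the mass of that group. If $(c,g)$ is in group $j$ and $(c',g')$ is in group $j+1$, then $g$ has arrived by the step of $c'$ and $x_g\le z<b_{c'}$. So every good counted by $U_j$ is compatible with every request counted by $D_{j+1}$.

Match as many of these as possible, for all $j$ and all cuts. No good or request is used twice, since each marks at most one pair. At the cut $z$, the number of marking requests left unmatched is
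\begin{equation}\label{eq:left}
D_1+\sum_{j\ge1}(D_{j+1}-U_j)^+ .
\end{equation}

\textbf{Step 4: Variances.} If $Y\ge0$ takes values in an interval of length $S$, then
\begin{equation}\label{eq:var}
\Var Y\le\E(Y-\min Y)^2\le S\,\E Y .
\end{equation}
The contributions of different blocks to $U_j$ are independent, and each lies in $[0,S]$. Hence $\Var U_j\le S\,\E U_j$.

The contributions of different blocks to $D_j$ are also independent. Let $D$ be that of block $B$. Given $r(B)$, it is a sum of independent Bernoulli variables, so its conditional variance is at most its conditional mean. This mean is
\[
Y=\sum_{c\in B}\alpha_c-\sum_{c\in B\text{ matched in }L}\alpha_c ,
\]
where $\alpha_c\in[0,1]$ is the $y'$-mass of the pairs of $c$ in group $j$ divided by $1-z_c$ (and $\alpha_c=0$ if $z_c=1$). The first sum is a constant, and the second has at most $S$ terms. Thus \eqref{eq:var} applies to $Y$, and the law of total variance gives $\Var D\le(S+1)\E D$. Summing over blocks, $\Var D_j\le(S+1)\E D_j$.

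\textbf{Step 5: Total loss.} Whenever group $j+1$ exists, we have $\E D_{j+1}-\E U_j<1$. Therefore
\begin{align*}
\E(D_{j+1}-U_j)^+&\le1+\sqrt{\Var D_{j+1}}+\sqrt{\Var U_j}\\
&\le1+2\sqrt{(S+1)(G+1)}\le5\sqrt{SG}.
\end{align*}
Over all cuts there are at most $\nu/G$ such terms, so they contribute at most $5\nu\sqrt{S/G}=5\nu/m$. By Lemma~\ref{lem:blocks}(ii), the terms $D_1$ in \eqref{eq:left} contribute at most $2\nu(G+1)/(m^3S)\le4\nu/m$. Adding the loss $\Gamma$ from Step 2 completes the proof. \qed

\section{Proof of Lemma~\ref{lem:prices}}\label{app:prices}

We build the plans through successive extensions. Define prices by $p_g^1=0$ and
\[
p_g^{r+1}=\big[p_g^r+(\ell_g(F^r)-1)/m^3\big]_0^1 .
\]
The price $p^r_g$ is a function of the \emph{complete} path of the extension that contains $F^1,\dots,F^{r-1}$, so it is not known online. Let $\bar p_{cg}$ be its conditional expectation given the history of that extension at the step of $c$.

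By (E1), at the step of $c$ we can sample $(mH)^2$ independent continuations of that extension. For each compatible $g$, let $\hat p_{cg}$ be the average of the resulting values of $p_g^r$. The conditional expectation of $|\hat p_{cg}-\bar p_{cg}|$ is at most $1/(mH)$. There are at most $H\nu$ compatible pairs, so
\begin{equation}\label{eq:mc}
\E\sum_{(c,g)}|\hat p_{cg}-\bar p_{cg}|\le\E\nu/m .
\end{equation}
Append the profits $a_{cg}=w_c-\hat p_{cg}$ to the records, and let $F^r$ be the responder's plan on this extension. The whole construction uses $2R$ successive extensions, so it runs in polynomial time.

Let $F$ be either $F^r$ or $M^*$. Whether $(c,g)\in F$ is decided at the step of $c$. By (E2), conditioning on the newly appended data up to that step leaves the conditional expectation of $p_g^r$ equal to $\bar p_{cg}$. Hence $\E\sum_{(c,g)\in F}(p_g^r-\bar p_{cg})=0$, and \eqref{eq:mc} gives
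\[
\Big|\E\,a(F)-\E\Big[w(F)-\sum_gp^r_g\,\ell_g(F)\Big]\Big|\le\E\nu/m .
\]
Apply this to both choices of $F$. Using \eqref{eq:resp} and $\ell_g(M^*)\le1$, we obtain
\begin{multline*}
\E\Big[w(F^r)-\sum_gp_g^r\big(\ell_g(F^r)-1\big)\Big]\\
\ge\E\,w(M^*)-(\kappa+2)\,\E\nu/m .
\end{multline*}
On every path and for every good, Lemma~\ref{lem:regret} with $D=m$ and $R=m^4$ gives
\[
\Big(\frac1R\sum_r\ell_g(F^r)-1\Big)^+\le\frac1R\sum_rp_g^r\big(\ell_g(F^r)-1\big)+\frac1m .
\]
Sum this over the $\nu$ goods and combine it with the average over $r$ of the preceding inequality. \qed

\section{Proof of Lemma~\ref{lem:pass}}\label{app:pass}

A good is picked only while $\phi_g<a_{cg}\le1$, and hence at most $m$ times.

If $c$ picks a good, let $u_c$ be $v_c$ minus the surcharge that it faced. Otherwise let $u_c=0$. Then $0\le u_c\le v_c$. Surcharges only rise, so every eligible pair satisfies $a_{cg}\le u_c+\phi_g$ for the final surcharges. If there are $n$ picks in all, the final surcharges sum to $n/m$. Therefore
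\[
a(M)\le\sum_{c\notin C}u_c+n/m .
\]
At most $\nu$ picks are the first pick of their good, and at most $|C|$ are made by requests in $C$. Every other pick has $v_c-u_c\ge1/m$. Thus $\sum_{c\notin C}(v_c-u_c)\ge(n-\nu-|C|)/m$, and the claim follows. \qed

\section{Proof of Lemma~\ref{lem:few}}\label{app:few}

A simulable process remains simulable when conditioned on a history. All expectations below are conditional on the starting history.

\textbf{Step 1: Stopping.} Suppose that stopping at step $s$ pays an observed amount $Y_s\in[0,1]$, and that never stopping pays zero. This is an admission problem with one good and a request of weight $Y_s$ at each step, so $\nu=1$. Use Lemmas~\ref{lem:prices} and~\ref{lem:pass} with an arbitrary fixed integer $m'$ in place of $m$. With all pairs eligible and $C=\emptyset$, the pass is a $1$-responder. We obtain plans whose expected score is at least the optimal stopping value minus $4/m'$.

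Let $y_s$ be the fraction of these plans that use step $s$. Draw $\xi$ uniformly from $[0,1]$, and stop at the first $s$ with $y_1+\dots+y_s>\xi$. Given the path and the plans, we stop at $s$ with probability at most $y_s$, and the shortfalls sum to $(\sum_sy_s-1)^+=\Gamma$. The expected payoff is therefore at least $\E\Phi$. So optimal stopping can be solved to any fixed accuracy in polynomial time.

\textbf{Step 2: Induction.} Put $\alpha'=\alpha/(3S)$. We construct a procedure $\Pi_j$ that is within $3j\alpha'$ of optimal from any history and any earlier actions, when $j$ actions remain. For $j=0$ there is nothing to do.

Let $V_s(o)\in[0,S]$ be the conditional expected reward of taking action $o$ at step $s$ and following $\Pi_{j-1}$ afterward. Let $Y_s=\max_oV_s(o)$, with $Y_s=0$ if no action is available. The step of a controller's next action is a stopping time. By the induction hypothesis, the optimum with $j$ actions is at most the optimal stopping value of $Y$ plus $3(j-1)\alpha'$.

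Polynomially many simulated runs of $\Pi_{j-1}$ give estimates $\hat V_s(o)\in[0,S]$ with
\[
\E\sum_{s,o}|\hat V_s(o)-V_s(o)|\le\alpha' .
\]
Append these estimates to the records, and define $\hat Y_s$ from them in the same way. The procedure $\Pi_j$ applies Step 1 to $\hat Y/S$ with accuracy $\alpha'/S$. On stopping, it takes an action with the largest estimate, if there is one, and then runs $\Pi_{j-1}$ with fresh random bits. By (E2), the conditional expected reward from that point is the corresponding $V_s(o)$.

Passing from $Y$ to $\hat Y$, stopping approximately, and passing back each cost at most $\alpha'$. This proves the bound for $\Pi_j$. Each $\Pi_j$ makes polynomially many calls to $\Pi_{j-1}$, and $S$ is fixed, so $\Pi_S$ runs in polynomial time. \qed

\section{Proof of Lemma~\ref{lem:resp}}\label{app:resp}

Run the pass with the remote pairs eligible, and append its picks and the numbers $v_c$ to the records. When the first good of a block $B$ arrives, start a controller for $B$ on this extension. At a request $c$ of $B$, the controller may choose a compatible good $g$ of $B$ that it has not chosen before, provided that $a_{cg}\ge v_c$. Its reward is $a_{cg}-v_c\in[0,1]$. It takes at most $S$ actions, so we can use Lemma~\ref{lem:few} with $\alpha=1/m$. The controllers affect neither the pass nor each other.

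Let $L$ be the set of pairs chosen by the controllers. Let $I$ be the set of picks made by requests that do not occur in $L$. Then $F=L\cup I$ is a proper plan with loads at most $m+1$, and
\[
a(F)=\sum_cv_c+\sum_{(c,g)\in L}(a_{cg}-v_c).
\]

Split $M^*$ into its local pairs $L^*$ and its other pairs $I^*$, which are remote. One feasible strategy for the controller of $B$ is to choose the pairs of $L^*$ in $B$ that have nonnegative reward. Apply the guarantee of Lemma~\ref{lem:few} at the step at which each controller starts. At most $\nu$ controllers are started, so
\[
\E\sum_{(c,g)\in L}(a_{cg}-v_c)\ge\E\sum_{(c,g)\in L^*}(a_{cg}-v_c)-\frac{\E\nu}{m}.
\]
Let $C$ be the set of requests in $L^*$, so that $|C|\le\nu$. By Lemma~\ref{lem:pass} applied to $I^*$,
\begin{align*}
\E\,a(F)&\ge\E\Big[a(L^*)+\sum_{c\notin C}v_c\Big]-\frac{\E\nu}{m}\\
&\ge\E\big[a(L^*)+a(I^*)\big]-\frac{3\,\E\nu}{m}.
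\end{align*}
This is \eqref{eq:resp} with $\kappa=3$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We may take $\varepsilon$ rational. Put $\eta=\varepsilon/2$ and $1/\beta=\lceil(1+4\bar\mu)/(\eta\delta)\rceil$. We first construct the policies required by Lemma~\ref{lem:reduce}.

Under observed arrivals let $\hat n=T\bar n$. Under private arrivals let $\hat n=\lceil(\bar\mu^2+\bar\mu)/\beta\rceil$. If $N$ is the total number of consumers, then $\E(N-\hat n)^+\le\beta$ in both models. In the second model this follows from $(N-\hat n)^+\le N^2/\hat n$.

Given $w\in[0,1]^{\cT}$, expand each period into $\bar x+\hat n$ steps. The first record contains $Z_t$ and the new reports, except that consumers beyond the first $\hat n$ are only counted by type. The first $\bar x$ steps announce the new goods. The remaining steps announce one request for each of the first $\hat n$ consumers who departs in this period. A consumer of type $\tau$ yields a request of level $b_\tau$ and weight $w(\tau)$.

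This admission problem is simulable by Assumption~\ref{as:sim}, and its maximum matching is no larger than that of the market. Each of its policies is a policy for the market. Conversely, a policy for the market yields one for the admission problem if deliveries are postponed to departure times and the consumers beyond the first $\hat n$ are dropped. This loses expected weight at most $\beta$. Theorem~\ref{thm:control} with accuracy $\eta^2$ therefore gives a policy $\pi_w$ that satisfies \eqref{eq:oracle}.

By Lemma~\ref{lem:reduce}, with probability at least $1-\zeta$ we obtain valid inputs for Lemma~\ref{lem:bic} with $\Psi\ge\OPT-\eta\bar\nu-\delta$. The resulting mechanism has properties (i) and (iii). By \eqref{eq:optnu}, its revenue is at least
\[
(1-\eta)(\OPT-\eta\bar\nu-\delta)\ge\OPT-2\eta\bar\nu-\delta ,
\]
which is (ii). \qed

\section{Proof of Corollary~\ref{cor:mult}}\label{app:cor}

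We show that $\OPT\ge\rho^2\bar\nu/2$. Give the consumers independent uniform priorities, and call a consumer \emph{willing} if its reported valuation is at least $\rho$. In each period, go through the willing consumers who are present and unserved, in order of priority. Sell to each of them, at price $\rho$, an acceptable good of the highest-numbered variety in stock, if there is one.

A consumer affects no one else until it is served. It is therefore served exactly when, in the run without it, an acceptable good is in stock at its turn in some period of its reported stay. Shortening the stay or lowering the flexibility level cannot make this more likely. Since the price is fixed, the mechanism is BIC and IR.

The sales form a maximal matching between the willing consumers and the goods, so they number at least half of a maximum such matching. Now condition on the supply and on all components of the types other than the valuations, and fix a matching of size $\nu$. Each of its consumers is willing with probability at least $\rho$. The expected number of sales is thus at least $\rho\bar\nu/2$, which proves the claim.

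Apply Theorem~\ref{thm:main} with both $\varepsilon$ and $\delta$ replaced by $\varepsilon\rho^2/4$. Since $\bar\nu\ge1$, the loss is at most $\varepsilon\rho^2\bar\nu/2\le\varepsilon\,\OPT$. \qed

\end{document}
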